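# Reward Requirements for Periodic Real-Time Tasks: PSPACE-Completeness with Constrained Deadlines or Firm Jobs, and an Approximation Scheme for Concave Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hou and Kumar gave a linear time test for whether periodic tasks on one processor can all obtain their required average rewards. Their tasks start together, have deadlines equal to their periods, and have concave rewards. We show that, with parameters written in binary, feasibility becomes PSPACE-complete when either of the last two assumptions is dropped. It is also PSPACE-complete to decide whether a given task meets its deadlines under rate-monotonic scheduling when late jobs are aborted. We then show that concave rewards can nevertheless be approximated arbitrarily well, for any offsets and any deadlines no longer than the periods. For every fixed $\epsilon>0$, a randomized polynomial time algorithm either reports that the system is infeasible or produces a policy that gives every task a $1-\epsilon$ fraction of its requirement. The policy takes polynomial time per slot, even when the hyperperiod is exponentially long.

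## I. Introduction

An overloaded real-time system cannot complete every job, but it may still be able to promise each task an acceptable quality of service. Hou and Kumar [1] expressed this promise as a lower bound on the long-term average reward of each task. They asked how to recognize the feasible requirements and how to meet them on-line. For concave rewards and deadlines equal to periods, they found a simple exact test and a greedy 2-approximation policy.

Many applications fall outside these assumptions. A control output may be due well before the next sample arrives, and a partly decoded frame may be worthless. The usual remedy is to optimize over a whole hyperperiod, whose length can be exponential in the size of the task description. We determine how hard these problems are, and show that for concave rewards the hyperperiod can be avoided at an arbitrarily small loss.

All our results concern one preemptive processor and parameters written in binary. The first three hold when all tasks start at time 0.

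1. If deadlines may be shorter than periods, feasibility is PSPACE-complete, even when each reward is linear up to a cap (Theorem 1).
2. If jobs are rewarded only on completion, feasibility is PSPACE-complete, even when deadlines equal periods (Theorem 2).
3. Under rate-monotonic scheduling with late jobs aborted, it is PSPACE-complete to decide whether the lowest-priority task meets its deadlines, even when deadlines equal periods (Theorem 3).
4. For concave rewards, arbitrary offsets, and deadlines at most the periods, a randomized algorithm tests feasibility and constructs a policy to within a factor $1-\epsilon$. Its running time, and the policy's time per slot, are $2^{\mathrm{poly}(1/\epsilon)}$ times a fixed polynomial in the input length (Theorem 5).

The lower bounds rest on one observation. A unit job that is dropped at its deadline turns $x$ free slots in its window into $\max\{x-1,0\}$. If two parts of the window each contain at most one free slot, the job computes their conjunction. Nested periods then allow a small task set to evaluate an exponentially large formula.

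The approximation scheme rests on a different property of time windows. Little reward is lost if each unit of service is confined to a constant number of randomly chosen slots. A good schedule for the confined system can then be computed one slot at a time.

We review earlier results in Section II and fix the model in Section III. Sections IV and V contain the lower bounds. Section VI reduces approximate feasibility to a weighted problem, which Section VII solves. Section VIII discusses what remains open.

## II. Related Work

Rewards for partial service go back to the imprecise computation and IRIS models [2], [3]. Aydin et al. [4] maximized the total reward of periodic tasks with concave rewards and showed NP-hardness for convex ones. Hou and Kumar [1] studied individual requirements, and we use their notions of feasibility and debt. Koren and Shasha [5] showed that making the best use of skipped jobs is NP-hard. Fixed-priority systems that abort late jobs have been analyzed by integer programming [6].

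For hard deadlines on one processor, feasibility with constrained deadlines is coNP-complete [7]. Computing fixed-priority response times is NP-hard [8], and fixed-priority schedulability of synchronous tasks with such deadlines is NP-complete [9]. Our use of periods to encode fractional parts is in the spirit of [8]. With offsets, hard feasibility has no polynomial time test with constant speedup unless P = NP [10]. Harbourne et al. [11] recently showed that selecting a valuable feasible subset of sporadic tasks is $\Sigma_2^P$-complete.

Pinwheel scheduling has recently been shown to be PSPACE-complete [12] and to have an approximation scheme [13]. There, each execution determines the next deadline of its task, and the problem becomes trivial if only average rates are required. In our problems every window is fixed in advance. We know of no earlier lower bound beyond NP- or coNP-hardness for them.

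On the algorithmic side, the closest guarantees we know are the factor 2 of [1] and the factor $e/(e-1)$ of Tsanikidis and Ghaderi [14] for unit packets with general deadlines. The latter needs no knowledge of future arrivals. Approximation schemes for other succinctly described PSPACE-hard problems appear in [15].

We borrow the idea of computing a matching locally from [16], [17]. Our degree reduction resembles Solomon's sparsifier [18], and our last step is an ascending auction [19] stopped early as in [20]. The additional ingredient is the reduction of exponentially long windows to constant degree in Lemmas 6 and 7.

## III. System Model

A system consists of $n$ tasks sharing one processor in slots $t=0,1,2,\dots$. Task $X$ has a period $\tau_X$, a relative deadline $1\le D_X\le\tau_X$, and an offset $0\le\phi_X<\tau_X$. For each $k\ge0$ it releases a job with *window*
$$[\phi_X+k\tau_X,\ \phi_X+k\tau_X+D_X).$$
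In each slot, a policy executes at most one job whose window contains the slot. The $i$-th execution of a job of $X$ earns $r_X^i\ge0$, for $1\le i\le D_X$.

The system is *synchronous* if all offsets are zero. Its deadlines are *implicit* if $D_X=\tau_X$ for all $X$, and *constrained* in general. A task is

- *concave* if $r_X^1\ge r_X^2\ge\cdots$;
- *linear with size $C$* if $r_X^i=1$ for $i\le C$ and $r_X^i=0$ otherwise;
- *firm with size $C$* if $r_X^C=1$ and all its other rewards are zero.

**Definition 1.** Let $s_X(t)$ be the reward earned by $X$ before time $t$, and let $q_X=\liminf_{t\to\infty}s_X(t)/t$. Given requirements $q_X^*>0$, a policy *fulfills* the system if $q_X\ge q_X^*$ for all $X$, with probability one. The system is *feasible* if some policy fulfills it.

All numbers are rational and written in binary. Each sequence $r_X^1,r_X^2,\dots$ is given as a list of runs of equal values. We write $\mathrm{len}$ for the input length. The model of [1] is the synchronous, implicit, concave case. Its test can process a whole run at once, so it remains polynomial in this encoding.

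A *frame* is an interval $[kT,(k+1)T)$, where $T$ is a chosen common multiple of the periods. We write $[x]^+=\max\{x,0\}$.

## IV. Feasibility Analysis

We start with the upper bound.

**Lemma 1.** A synchronous system is feasible if and only if some convex combination of the reward vectors of single-frame schedules is at least $Tq^*$ in every coordinate. This can be decided in PSPACE.

*Proof.* No window crosses a frame boundary. The average reward vector of the first $k$ frames therefore lies in the convex hull in question. The hull is compact, so a convergent subsequence along a fulfilling run gives the required point. Conversely, a policy can use the single-frame schedules with the prescribed frequencies.

By Carathéodory's theorem, $n+1$ schedules suffice. Take $T$ to be the least common multiple of the periods. A nondeterministic machine guesses each schedule slot by slot, storing only the time, the execution counts of the current jobs, and the accumulated rewards. It then solves a linear program for the coefficients. This takes polynomial space, and NPSPACE = PSPACE [21]. ∎

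### A. Encoding Formulas in Nested Intervals

We reduce from deciding the truth of a quantified Boolean formula $\Psi$, which is PSPACE-complete [22].

Given a set $J\subseteq\{1,\dots,h\}$, let $c_j=1$ for $j\in J$ and $c_j=0$ for every other $j$. Starting from a function $F_0$ on $\{0,1\}^h$, eliminate variables by
$$F_j(z_{j+1},\dots,z_h)=\Big[\sum_{z_j\in\{0,1\}}F_{j-1}(z_j,\dots,z_h)-c_j\Big]^+. \tag{1}$$
On Boolean values, a step with $c_j=1$ is a conjunction. A step with $c_j=0$ is a disjunction, provided that its two terms are never both 1.

**Lemma 2.** From $\Psi$ we can compute, in polynomial time, a nonempty set $J$ and positive integers $w_1,\dots,w_h,W$ with $\sum_jw_j<2W$ such that the following holds. If $F_0$ is the indicator of $\sum_jw_jz_j=W$, then every $F_j$ takes values in $\{0,1\}$, and $F_h=1$ if and only if $\Psi$ is true.

*Proof.* Let $\Psi=Q_1x_1\cdots Q_kx_k\,\psi(x)$, with $k\ge1$. For each $i$ introduce bits $u_i^0,u_i^1$, which guess the truth values of the two branches of the $i$-th quantifier. Put $v_0=1$ and $v_i=u_i^{x_i}$. Call step $i$ *consistent* if $v_{i-1}=u_i^0\wedge u_i^1$ when $Q_i=\forall$, or $v_{i-1}=u_i^0\vee u_i^1$ when $Q_i=\exists$. Let $P$ be the predicate that all steps are consistent and $v_k=\psi(x)$.

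We apply the standard subset sum encoding to $P$. Write $P$ as a NAND circuit in which every input is used. For a gate $g$ with inputs $e,f$, introduce a bit $g'$ and the equation
$$e+f+2g+g'=3.$$
Given $e,f$, it has exactly one Boolean solution, and in that solution $g=\mathrm{NAND}(e,f)$. Add the equation $g_{\rm out}=1$ for the output gate.

Multiply the equations by distinct powers of 10 and add them. No carries occur, so the resulting equation $\sum_jw_jz_j=W$ is equivalent to the system. All $w_j$ are positive. In each original equation the coefficients sum to less than twice the right side, so $\sum_jw_j<2W$.

Order the variables with all the $g,g'$ first, followed by
$$x_k,u_k^1,u_k^0,\ \dots,\ x_1,u_1^1,u_1^0.$$
Let $J$ be the set of positions of the $x_i$. The inputs determine the gate variables, so eliminating the latter produces only Boolean values and leaves $P$.

We claim that, once the triples numbered $k,\dots,i+1$ are eliminated, the function is the indicator of the following event: steps $1,\dots,i$ are consistent, and $v_i$ is the truth value of $Q_{i+1}x_{i+1}\cdots Q_kx_k\,\psi$ at $x_1,\dots,x_i$.

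This holds for $i=k$. Suppose it holds for $i$. Eliminating $x_i$ gives 1 exactly when steps $1,\dots,i$ are consistent and both $u_i^0$ and $u_i^1$ are correct. Only one pair $(u_i^0,u_i^1)$ is correct. Summing over these two bits thus produces only Boolean values and gives the claim for $i-1$. The case $i=0$ proves the lemma. ∎

We next lay this computation out along a line. Put $H=h+1$, so that $c_H=0$. A *tower* is a sequence of integers $b_1,\dots,b_H\ge4$. Let $L_0=1$, $L_j=b_jL_{j-1}$, and $L=L_H$. Each *position* $s\in[0,L)$ has digits $s_j\in[0,b_j)$ with $s=\sum_js_jL_{j-1}$.

A *block of level $j$* is an interval $[aL_j,(a+1)L_j)\subseteq[0,L)$. Its *children* are the $b_j$ blocks of level $j-1$ inside it. The *root* is $[0,L)$.

Given a set of *open* positions, let $V(\{s\})$ be 1 if $s$ is open and 0 otherwise. For a block $B$ of level $j\ge1$, define its *value* by
$$V(B)=\Big[\sum_{B'\text{ child of }B}V(B')-c_j\Big]^+. \tag{2}$$

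**Lemma 3.** For each of (a) and (b), we can compute from $\Psi$, in polynomial time, a tower and an odd divisor $m\ge3$ of $L$ with the stated property.

(a) Let $s$ be open when $s_j\in\{0,1\}$ for all $j$ and $m\mid s$. Then the root has value 1 if $\Psi$ is true and 0 otherwise.

(b) Let $s$ be open when $s_j\in\{0,b_j-1\}$ for all $j$ and $m\mid 2s+1$. Then the root has value 2 if $\Psi$ is true and 0 otherwise. Every other block has value 0 or 1.

*Proof.* In both cases each digit has two permitted values, which represent a bit $z_j$. A block that fixes a forbidden digit has value zero. On the other blocks, (2) reduces to (1). Below, congruences are modulo $m$, and each $b_j$ is chosen in $[4,m+3]$.

(a) Put $w_H=-W$ and $m=1+2W\prod_{j\le h}w_j$. Every $w_j$ divides $m-1$ and is thus invertible. Choose $b_j\equiv w_{j+1}/w_j$ for $j<H$, and $b_H\equiv0$. Then $m\mid L$ and $L_{j-1}\equiv w_j/w_1$. Since $m>2W$, a position with digits $z_j\in\{0,1\}$ is divisible by $m$ exactly when
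$$\sum_{j\le h}w_jz_j=Wz_H.$$
The child of the root with $z_H=1$ has value $F_h$. The child with $z_H=0$ contains just one open position, so its value is zero because $J$ is nonempty.

(b) Put $w_H=2W-\sum_{j\le h}w_j>0$ and $\sigma_j=\sum_{i=j+1}^Hw_i$. Thus $\sigma_0=2W$ and $\sigma_H=0$. Let $m=1+\prod_{j=0}^{H-1}\sigma_j$, which is odd, and choose $b_j\equiv\sigma_j/\sigma_{j-1}$. Then $L_j\equiv\sigma_j/\sigma_0$, and in particular $m\mid L$. If $s_j=(b_j-1)z_j$, then
$$2s+1=1+2\sum_{j\le H}z_j(L_j-L_{j-1})\equiv\frac{2}{\sigma_0}\Big(W-\sum_{j\le H}w_jz_j\Big).$$
Hence $s$ is open exactly when $\sum_{j\le H}w_jz_j=W$. For $z_H=0$ this is the equation of Lemma 2. For $z_H=1$ it is the same equation in the complemented bits $1-z_j$. Complementing a bit only exchanges the two terms in (1). So all values below the root are Boolean, and both permitted children of the root have value $F_h$. ∎

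### B. Constrained Deadlines

**Theorem 1.** Feasibility of synchronous systems with constrained deadlines is PSPACE-complete, even if every task is linear.

*Proof.* Membership is Lemma 1. For hardness, take the tower of Lemma 3(a), set $T=L$, and identify slot $t$ with position $s=L-1-t$. Create the following linear tasks.

| Task | Period | Deadline | Size |
|---|---|---|---|
| $A_j$, $1\le j\le H$ | $L_j$ | $L_j-2L_{j-1}$ | $L_j-2L_{j-1}$ |
| $Z$ | $m$ | $m-1$ | $m-1$ |
| $U_j$, $j\in J$ | $L_j$ | $L_j$ | $1$ |

The windows of $A_j$ cover exactly the positions with $s_j\ge2$. Those of $Z$ cover exactly the positions with $m\nmid s$. Those of $U_j$ are the blocks of level $j$.

We first show that the largest total reward in a frame is $L-V(\text{root})$. In any schedule, a block $B$ of level $j$ has at least $V(B)$ slots that earn nothing for $Z$, for any $A_i$, or for any $U_i$ with $i\le j$. This is clear at level 0. It follows by induction at level $j$, since a job of $U_j$ earns in at most one slot.

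To attain the bound, give each position that is not open to an $A_j$ or to $Z$, using any window that covers it. Then, for increasing $j$, give each job of $U_j$ a free slot if it has one. This leaves exactly $V(\text{root})$ slots free.

We now choose the requirements. The same argument applies to the system without $Z$, with the condition $m\mid s$ removed. The value of the root is then $V'_H$, where $V'_0=1$ and $V'_j=2V'_{j-1}-c_j\ge1$. Give each position with a forbidden digit to the $A_j$ of its highest forbidden digit. We obtain an optimal schedule for the system without $Z$ in which

- $A_j$ earns $2^{H-j}(L_j-2L_{j-1})$;
- $U_j$ earns $2^{H-j}$.

Require these amounts per frame, and require $V'_H$ per frame for $Z$. The requirements sum to $L$ per frame.

If $\Psi$ is true, no frame earns more than $L-1$, so the system is infeasible.

Suppose $\Psi$ is false. View a schedule as a matching between slots and rewarded executions, with $C$ vertices for each job of size $C$. A maximum matching has size $L$. Starting from the schedule without $Z$, we can reach one by augmenting paths, which never uncover a matched vertex. Every $A_j$ and $U_j$ thus keeps its reward. Together they cannot earn more than $L-V'_H$, so $Z$ earns $V'_H$, and the system is feasible.

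Since PSPACE is closed under complement, the theorem follows. ∎

### C. Firm Tasks

With implicit deadlines, we cannot block a slot by placing a short window over it. We use tasks of similar periods instead, whose relative phases identify the open positions.

Let $\alpha_0,\dots,\alpha_{p-1}$ be rationals in $(0,1)$. Let $\Lambda$ be any positive multiple of $p$ times the product of the numerators of the numbers $2-\alpha_i$. Let $G_i$ be a synchronous task with size 1, implicit deadline, and period $\Lambda/(2-\alpha_i)$. This period is a multiple of $p$ and is less than $\Lambda$. For an integer $Q$, it divides $\Lambda Q$ whenever $Q\alpha_i$ is an integer. Call $[k\Lambda,(k+1)\Lambda)$ *cell $k$*.

**Lemma 4.**

(a) In cell $k$, task $G_i$ releases one job if the fractional part of $(k+1)\alpha_i$ is less than $\alpha_i$, and two jobs otherwise.

(b) Cell $k$ contains no whole window of $G_i$ if and only if an integer lies strictly between $k\alpha_i$ and $(k+1)\alpha_i$.

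*Proof.* Write $\alpha=\alpha_i$ and $\nu=2-\alpha$. The number of releases is
$$\lceil(k+1)\nu\rceil-\lceil k\nu\rceil=2-\big(\lfloor(k+1)\alpha\rfloor-\lfloor k\alpha\rfloor\big),$$
which gives (a). The number of whole windows is
$$\lfloor(k+1)\nu\rfloor-\lceil k\nu\rceil=1-\big(\lceil(k+1)\alpha\rceil-\lfloor k\alpha\rfloor-1\big).$$
The last parenthesis counts the integers described in (b). ∎

**Theorem 2.** Feasibility of synchronous systems of firm tasks is PSPACE-complete, even if all deadlines are implicit.

*Proof.* Membership is Lemma 1. For hardness, take the tower of Lemma 3(b). Put $M=2L+1$, $p=H+1$, and
$$\alpha_0=\frac2{mM},\qquad \alpha_j=\frac{2\lfloor M/b_j\rfloor+1/L_j}{M}\quad(1\le j\le H).$$
For $j\ge1$ we have
$$\Big|\frac{\alpha_j}2-\frac1{b_j}\Big|<\frac1M<\frac1{2L_j}. \tag{3}$$
All the $\alpha_i$ therefore lie in $(0,1)$. Choose $\Lambda>2pML$. The system consists of the following firm tasks:

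- $G_0,\dots,G_H$;
- $Y$, with period and size $\Lambda$;
- $U_j$ for $j\in J$, with period $\Lambda ML_j$ and size $\Lambda ML_j-\Lambda+1$.

Each $ML\alpha_i$ is an integer, so we may take $T=\Lambda ML$. A frame contains fewer than $2pML<\Lambda$ jobs of the $G_i$, which we call $G$-jobs. Associate position $s$ with the $M$ cells numbered $sM,\dots,sM+M-1$. The windows of $U_j$ then correspond to the blocks of level $j$.

*Step 1: the cells available to $Y$.* Call a cell *clear* if it contains no whole window of any $G_i$. We claim that the clear cells are exactly the middle cells of the open positions.

For $i=0$, the condition of Lemma 4(b) says that $mM\mid2k+1$. Equivalently, $k+\frac12=(s+\frac12)M$ for a position $s$ with $m\mid2s+1$. For such $k$ and $j\ge1$,
$$(k+\tfrac12)\alpha_j\equiv(s+\tfrac12)/L_j\pmod1 .$$
The condition for $G_j$ is thus $\|(s+\frac12)/L_j\|<\alpha_j/2$, where $\|\cdot\|$ is the distance to the nearest integer. The left side is an odd multiple of $1/(2L_j)$, while $1/b_j$ is an even multiple. By (3), we may replace $\alpha_j/2$ with $1/b_j$. The condition then says that $s_j\in\{0,b_j-1\}$, which proves the claim.

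*Step 2: the jobs that can be completed.* A *packing* is a family of disjoint blocks, each of which is an open position or has its level in $J$. An open position stands for the job of $Y$ in its middle cell. A block of level $j\in J$ stands for its job of $U_j$. We claim that a set of jobs of $Y$ and the $U_j$ can be completed together with all $G$-jobs if and only if it is a packing.

A completed job of $Y$ fills its cell, so that cell must be clear. A completed job of $U_j$ leaves at most $\Lambda-1$ slots of its window. This is too few for any job of $Y$ or of another $U_i$ inside it. So the set must be a packing.

Conversely, take a packing. Clear cells are not adjacent, so each window of $G_i$ includes slots outside all of them. Since all endpoints are multiples of $p$, it includes a whole interval $[ap,(a+1)p)$ of such slots. Execute its job in slot $ap+i$. No two $G$-jobs collide. The selected jobs of $Y$ have their cells to themselves. Each selected job of $U_j$ loses fewer than $\Lambda$ slots to $G$-jobs and can be completed.

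*Step 3: the best packing.* Put $\rho_0=0$ and $\rho_j=b_j\rho_{j-1}+c_j$. Let an open position be worth 1 and a block of level $j\in J$ be worth $\rho_j$. Then the best packing inside a block $B$ of level $j$ is worth $\rho_j+V(B)$.

This holds at level 0. At level $j$, let $v$ be the sum of the values of the children. By induction, the children can contribute $b_j\rho_{j-1}+v$, which settles the case $j\notin J$. If $j\in J$, we may take $B$ itself instead, and
$$\max\{\rho_j,\ \rho_j-1+v\}=\rho_j+[v-1]^+.$$

*Step 4: the requirements.* Put $n_h=b_H$ and $\ell_h=2$. For $j=h,\dots,1$, define
$$(n_{j-1},\ell_{j-1})=\begin{cases}(b_jn_j,\ \ell_j),&j\notin J,\\ (b_j\ell_j,\ 2\ell_j),&j\in J.\end{cases}$$
Note that $n_j\ge2\ell_j>0$ for all $j$. Require, per frame, the completion of all $G$-jobs, of $\ell_0$ jobs of $Y$, and of $n_j-\ell_j$ jobs of $U_j$.

The quantity $n_j\rho_j+\ell_j$ equals $\rho_H+2$ at $j=h$ and $\ell_0$ at $j=0$. In passing from $j$ to $j-1$, it is unchanged if $j\notin J$ and decreases by $(n_j-\ell_j)\rho_j$ if $j\in J$. The required jobs are therefore worth
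$$\ell_0+\sum_{j\in J}(n_j-\ell_j)\rho_j=\rho_H+2. \tag{4}$$

Suppose $\Psi$ is false. In a convex combination as in Lemma 1, every schedule with a positive coefficient must complete all $G$-jobs. By Steps 2 and 3, each is worth at most $\rho_H$. By (4), the system is infeasible.

Suppose $\Psi$ is true. Descend from the root, selecting every open position reached and every block reached that has value zero and level in $J$. From any other block, continue to all its children. The selected blocks form a packing.

Below the root, all values are Boolean. At a level outside $J$, a block of value 1 has exactly one child of value 1, and a block of value 0 has none. At a level in $J$, a block of value 1 has exactly two. By induction, the descent reaches $n_j$ blocks of level $j$, of which $\ell_j$ have value 1. The packing thus has exactly the required numbers of jobs, and the system is feasible by Step 2. ∎

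## V. Analysis of Priority Policies

The same difficulty arises when the policy is given. Consider synchronous tasks with implicit deadlines and known sizes. The *rate-monotonic policy with aborts* executes, in each slot, the unfinished job of shortest period, with ties broken in a fixed order. It discards any job that is unfinished at its deadline.

**Theorem 3.** For synchronous tasks with implicit deadlines, it is PSPACE-complete to decide whether the lowest-priority task meets all its deadlines under the rate-monotonic policy with aborts. This holds even if all tasks but one have size 1.

*Proof.* Simulating one frame takes polynomial space.

For hardness, take the tower of Lemma 3(a). A position $s$ is open exactly when $s\bmod m_i<a_i$ for $i=1,\dots,H+1$, where $(m_i,a_i)$ ranges over the pairs $(L_j,2L_{j-1})$ and $(m,1)$. Every $m_i$ divides $L$. Put $p=H+2$ and
$$\alpha_0=\frac1L,\qquad\alpha_i=\frac{a_i}{m_i}-\frac1{Lm_i}\quad(1\le i\le H+1).$$
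Choose $\Lambda>p+1$. In order of decreasing priority, the tasks are:

- the tasks $G_i$ of Lemma 4;
- $Y$, with period $\Lambda$ and size $\Lambda-p-1$;
- $U_j$ for increasing $j\in J$, with period $\Lambda LL_j$ and size 1;
- $Z$, with period $\Lambda L^2$ and size 1.

Each $L^2\alpha_i$ is an integer, so one period of $Z$ is a frame. Number its cells backwards by $\kappa=L^2-1-k$. Let $\chi_i=1$ if $G_i$ releases just one job in the cell, and $\chi_i=0$ otherwise. By Lemma 4(a), $\chi_i=1$ exactly when the fractional part of $-\kappa\alpha_i$ is less than $\alpha_i$.

Thus $\chi_0=1$ exactly when $\kappa=sL$ for a position $s$. In that case $-\kappa\alpha_i\equiv s/m_i\pmod 1$ for $i\ge1$, so $\chi_i=1$ exactly when $s\bmod m_i<a_i$. Hence all $\chi_i$ equal 1 exactly when $\kappa=sL$ with $s$ open.

The $G$-jobs are released at multiples of $p$, at most $p$ at a time. Each finishes within $p$ slots, in the cell where it is released. They use $2p-\sum_i\chi_i$ slots of the cell. After $Y$ is served, the number of free slots in the cell is
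$$\Big[\sum_i\chi_i-p+1\Big]^+.$$

Associate position $s$ with the cells $\kappa\in[sL,(s+1)L)$. An open position now has one free slot, and the other positions have none. Each job of $U_j$ takes one free slot of its block if there is one. By (2), exactly $V(\text{root})$ slots remain for $Z$. So $Z$ meets its deadlines if and only if $\Psi$ is true. ∎

The Greedy Maximizer of [1] keeps its debts fixed during a frame. For linear tasks, positive debts that decrease with the period make it rate-monotonic. Given the debts, it is therefore PSPACE-hard to predict whether a particular task earns anything in the next frame. This holds within the model of [1], where feasibility is easy.

## VI. Designing Scheduling Policies

From now on all tasks are concave, deadlines are constrained, and offsets are arbitrary. We give a sufficient condition for approximating feasibility, using the debts of [1] together with sampling.

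Let $T$ be the least common multiple of the periods, and identify slots and jobs modulo $T$. Windows become arcs of a cycle. Split each job of $X$ into $D_X$ *units*, the $i$-th of which has reward $r_X^i$. Let $\Gamma$ be the bipartite graph that joins each unit to all slots of its window. This graph may be exponentially large and is never constructed.

For a matching $\mu$ of $\Gamma$, let $g_X(\mu)$ be the total reward of the matched units of $X$, divided by $T$. Repeating $\mu$ in every frame gives $q_X\ge g_X(\mu)$. Indeed, a job with $k$ matched units is executed $k$ times, and by concavity it earns its $k$ largest rewards.

**Lemma 5.** If the system is feasible, then for every $d\ge0$,
$$\max_\mu\sum_Xd_Xg_X(\mu)\ge\sum_Xd_Xq_X^*.$$

*Proof.* Consider the first $k$ frames of a fulfilling run. Whenever a job is executed for the $i$-th time, add $1/k$ to the edge between its $i$-th unit and the current slot. Each job and each slot of $\Gamma$ occurs $k$ times in these frames, so this is a fractional matching. A fractional matching of a bipartite graph is a convex combination of matchings. Hence $\sum_Xd_Xs_X(kT)/(kT)$ is at most the maximum above. Let $k\to\infty$. ∎

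**Definition 2.** A *local maximizer with loss $\lambda$* is a randomized algorithm that, given $d\ge0$, outputs a description of a matching $\mu$ of $\Gamma$ such that
$$\mathbb E\sum_Xd_Xg_X(\mu)\ge(1-\lambda)\max_{\mu'}\sum_Xd_Xg_X(\mu').$$
A *query* asks for the partner, if any, of a given vertex in $\mu$. Queries are answered deterministically from the description.

Fix $\delta\le1/16$ with $1/\delta$ an integer. Let $\bar g_X=\sum_ir_X^i/\tau_X$, the average reward of $X$ when it has the processor to itself. Write $f_X(\mu)=g_X(\mu)/\bar g_X$.

**Algorithm 1: Approximate Feasibility Checker**

1. If $q_X^*>\bar g_X$ for some $X$, return *Infeasible*.
2. Set $\eta=\delta/(4n)$, $N=100n/\eta^2$, $d_X(0)=0$, and
$$\theta_X=(1-8\delta)\Big((1-\delta)\frac{q_X^*}{\bar g_X}+\frac\delta n\Big).$$
3. For $k=1,\dots,N$:
   - Obtain $\mu_k$ from a local maximizer with loss $8\delta$, using the weights $d_X(k-1)/\bar g_X$.
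   - For each $X$, pick a uniformly random job of $X$ in $\Gamma$, and one of its units with probability proportional to reward. Let $\xi_X(k)$ be 1 if $\mu_k$ matches this unit and 0 otherwise.
   - Set $d_X(k)=[d_X(k-1)+\theta_X-\xi_X(k)]^+$.
4. If $d_X(N)>\eta N$ for some $X$, return *Infeasible*. Otherwise, return the policy that cycles through $\mu_1,\dots,\mu_N$, using each for $1/\delta$ consecutive frames.

**Theorem 4.** If the system is feasible, Algorithm 1 returns a policy with probability at least $0.99$. For any system, the probability that it returns a policy with $q_X<(1-10\delta)q_X^*$ for some $X$ is at most $0.01$.

*Proof.* Given $\mu_k$ and the past, $\xi_X(k)$ has mean $f_X(\mu_k)$.

Suppose the system is feasible, and let $d\ge0$. By Lemma 5, the maximum of $\sum_Xd_Xf_X(\mu)$ is at least $\sum_Xd_Xq_X^*/\bar g_X$. By serving a single task, it is also at least $\max_Xd_X\ge\sum_Xd_X/n$. Combining these bounds with coefficients $1-\delta$ and $\delta$ shows that
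$$\sum_Xd_X(k-1)\big(\theta_X-\xi_X(k)\big)$$
has nonpositive conditional mean. Since $|\theta_X-\xi_X(k)|\le1$, squaring the debt recursion gives $\mathbb E\sum_Xd_X(N)^2\le nN$. By Markov's inequality, step 4 rejects with probability at most $n/(\eta^2N)=0.01$.

For any system, $\sum_k(\xi_X(k)-f_X(\mu_k))$ is a sum of martingale differences and has variance at most $N$. By Chebyshev's inequality, with probability at least $0.99$ it is at most $\eta N$ for all $X$. Suppose this happens and a policy is returned. Since $d_X(N)\ge N\theta_X-\sum_k\xi_X(k)$,
$$\frac1N\sum_kf_X(\mu_k)\ge\theta_X-2\eta\ge(1-9\delta)\frac{q_X^*}{\bar g_X}.$$

In $1/\delta$ consecutive frames, each job of $\Gamma$ has at least $1/\delta-1$ occurrences whose windows lie entirely inside those frames. Switching between matchings therefore loses at most a fraction $\delta$ of this reward, and $q_X\ge(1-10\delta)q_X^*$. ∎

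## VII. An On-Line Scheduling Policy

It remains to build a fast local maximizer. Fix $d\ge0$. If $u$ is the $i$-th unit of a job of $X$, give it weight $w_u=d_Xr_X^i$, and write $I_u$ for its window and $D_u=|I_u|$. An edge has the weight of its unit. Let $\mathrm{OPT}(\cdot)$ denote the maximum weight of a matching. Put
$$K=2/\delta^3,\qquad\Delta=K/\delta,\qquad R=\Delta^2/\delta.$$

**Algorithm 2: Local Maximizer**

1. For each task $X$, draw $K$ independent uniform shifts $\pi_{X,k}\in\{0,\dots,D_X-1\}$. Independently, draw $\nu$ uniformly from $\{1,\dots,R\}$.
2. Define a multigraph $\Gamma_1$ by joining the $i$-th unit of a job of $X$ released at time $a$ to the slots $a+((i+\pi_{X,k})\bmod D_X)$, for $k=1,\dots,K$.
3. Define $\Gamma_2$ by letting each slot keep only its $\Delta$ heaviest edges, or all its edges if it has fewer.
4. Give each unit $u$ a list of offers. For $j=1,\dots,1/\delta$ in turn, the list offers $j\delta w_u$ along each edge of $u$ in $\Gamma_2$. A unit is *active* if it is unmatched and has not exhausted its list.
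5. In each round, every active unit makes its next offer. Each slot keeps the highest of its current offer and its new offers, and is matched to the unit that made it. Let $\mu$ be the matching after $\nu$ rounds.

Ties are broken by a fixed order on the pairs $(X,k)$. Only step 1 is carried out in advance. The shifts, $\nu$, and $d$ form the description of $\mu$, and the remaining steps are evaluated only near a queried vertex.

The first lemma shows that little is lost by spreading every unit over a constant fraction of its window.

**Lemma 6.** Let $A$ be the set of units covered by a matching of $\Gamma$. There is a fractional matching $x$, supported on these units, with $\sum_tx_{ut}=1-\delta$ and $x_{ut}\le2/(\delta D_u)$ for every $u\in A$ and $t\in I_u$.

*Proof.* Form a network with capacity $1-\delta$ from the source to each $u\in A$, capacity $2/(\delta D_u)$ from $u$ to each $t\in I_u$, and capacity 1 from each slot to the sink. By the max-flow min-cut theorem, it suffices to show that, for every $B\subseteq A$ and every set $E$ of slots,
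$$|E|+\sum_{u\in B}\frac{2|I_u\setminus E|}{\delta D_u}\ge(1-\delta)|B|. \tag{5}$$

A unit with $|I_u\setminus E|\ge\delta D_u/2$ contributes at least 1 to the sum. Let $B'$ consist of the other units of $B$, and let $E'$ be the union of their windows. These units are matched into $E'$, so $|B'|\le|E'|$.

Choose a minimal subfamily of their windows that covers $E'$. Among three arcs with a common point, one lies in the union of the other two. The subfamily therefore covers each slot at most twice and has total length at most $2|E'|$. Less than a fraction $\delta/2$ of each of its windows lies outside $E$, so $|E'\setminus E|\le\delta|E'|$. Hence $|E|\ge(1-\delta)|B'|$, which proves (5). ∎

**Lemma 7.** The graph $\Gamma_2$ has maximum degree at most $\Delta$, and
$$\mathbb E\,\mathrm{OPT}(\Gamma_2)\ge(1-6\delta)\,\mathrm{OPT}(\Gamma).$$

*Proof.* The degree bound holds by construction, since $K\le\Delta$.

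Apply Lemma 6 to an optimal matching of $\Gamma$. Give each edge $e=(u,t)$ of $\Gamma_1$ the value
$$y_e=x_{ut}D_u/K\le\delta^2.$$
Each of the $K$ shifts of $u$ produces a given edge $(u,t)$ of $\Gamma$ with probability $1/D_u$. The expected weight of $y$ is thus $(1-\delta)\mathrm{OPT}(\Gamma)$.

Let $y(v)$ be the total value at a vertex $v$. A shift defines a bijection between the units and the slots of each job, and the windows of one task are disjoint. So each shift contributes at most one edge at $v$. It follows that $y(v)$ is a sum of independent terms in $[0,\delta^2]$. Its mean is the load of $v$ under $x$, which is at most 1.

Condition on a particular shift producing an edge $e$ at $v$. The other terms are unaffected, and their sum has mean at most 1 and variance at most $\delta^2$. The conditional mean of $[y(v)-1]^+$ is therefore at most $\delta^2+\delta\le2\delta$. The values
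$$y'_e=\frac{y_e}{\max\{1,y(u),y(t)\}}\ \ge\ y_e\big(1-[y(u)-1]^+-[y(t)-1]^+\big)$$
form a fractional matching of $\Gamma_1$. Hence
$$\mathbb E\,\mathrm{OPT}(\Gamma_1)\ge(1-4\delta)(1-\delta)\,\mathrm{OPT}(\Gamma).$$

Now take an optimal matching of $\Gamma_1$. Whenever step 3 deletes the matched edge of a slot, replace it by value $1/\Delta$ on each of the $\Delta$ edges that the slot keeps. The weight does not decrease. Every slot has load at most 1, and every unit has load at most $1+K/\Delta=1+\delta$. Scaling by $1/(1+\delta)$ gives $\mathrm{OPT}(\Gamma_2)\ge(1-\delta)\mathrm{OPT}(\Gamma_1)$, and the lemma follows. ∎

**Lemma 8.** For any fixed shifts, the weight $w(\mu)$ of the final matching satisfies
$$\mathbb E\,w(\mu)\ge(1-2\delta)\,\mathrm{OPT}(\Gamma_2).$$

*Proof.* After $\nu$ rounds, let $p_t$ be the offer held by slot $t$, or zero if it holds none. This is the highest offer that $t$ has received. Let $a_\nu$ be the total weight of the active units. Define
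$$z_u=\begin{cases}(1-(j-1)\delta)\,w_u,&\text{if $u$ is matched by an offer from pass $j$ of its list},\\ w_u,&\text{if $u$ is active},\\ 0,&\text{otherwise.}\end{cases}$$

A unit of the first kind has already offered at least $(j-1)\delta w_u$ to all its neighbors if $j>1$. A unit of the last kind has offered $w_u$ to all its neighbors. Thus $z_u+p_t\ge w_u$ on every edge, and
$$\mathrm{OPT}(\Gamma_2)\le\sum_uz_u+\sum_tp_t=(1+\delta)\,w(\mu)+a_\nu .$$

The edges of a bipartite multigraph of maximum degree $\Delta$ can be partitioned into $\Delta$ matchings. So the units that have an edge weigh at most $\Delta\,\mathrm{OPT}(\Gamma_2)$ in total. Each has at most $K/\delta=\Delta$ offers and is therefore active after at most $\Delta$ of the rounds. Consequently,
$$\mathbb E\,a_\nu\le\frac{\Delta^2}{R}\,\mathrm{OPT}(\Gamma_2)=\delta\,\mathrm{OPT}(\Gamma_2).$$
The lemma follows from $(1-\delta)/(1+\delta)\ge1-2\delta$. ∎

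**Theorem 5.** Consider systems of concave tasks with constrained deadlines and arbitrary offsets, and let $0<\epsilon<1$. There is a randomized algorithm with running time $2^{\mathrm{poly}(1/\epsilon)}\,\mathrm{poly}(\mathrm{len})$ that, with probability at least $0.9$, does one of the following:

- it correctly reports that the system is infeasible;
- it returns a deterministic policy with $q_X\ge(1-\epsilon)q_X^*$ for every $X$.

The policy computes its action in each slot within the same time bound. Its only changing state is a cyclic slot counter.

*Proof.* Take $\delta=1/\lceil16/\epsilon\rceil$. By Lemmas 7 and 8, Algorithm 2 is a local maximizer with loss $8\delta$.

We bound the cost of a query. The at most $nK$ edges of $\Gamma_1$ at a slot can be listed by modular arithmetic and then sorted by weight. This gives the edges of $\Gamma_2$ at that slot. The edges of $\Gamma_2$ at a unit are found by examining its $K$ slots. In each round, information travels along at most two edges. A query can thus be answered by simulating the rounds within distance $2R+2$ of its vertex. This neighborhood has $\Delta^{O(R)}=2^{\mathrm{poly}(1/\epsilon)}$ vertices.

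Algorithm 1 makes $N=O(n^3/\delta^2)$ calls to the maximizer and $nN$ queries, all on numbers of polynomial length. Its random choices have rational probabilities and can be made by rejection sampling. Cutting the sampling off after polynomially many trials adds at most $0.01$ to the failure probability. Correctness now follows from Theorem 4, since $10\delta\le\epsilon$.

The returned policy keeps the time modulo $NT/\delta$. In each slot it makes one query to the current matching and executes the corresponding job, if there is one. ∎

Applying the theorem to the requirements $q^*/(1-\epsilon)$ gives, with the same probability, a policy that fulfills $q^*$ whenever those larger requirements are feasible. This is an approximation factor of $1/(1-\epsilon)$ in the sense of [1].

## VIII. Concluding Remarks

We have shown that the exact test of Hou and Kumar needs both implicit deadlines and concave rewards. Without either one, feasibility of synchronous tasks is PSPACE-complete. Unless NP = PSPACE, feasible systems do not even have short, efficiently checkable certificates in general. Aborting late jobs makes the analysis of a single task under rate-monotonic scheduling equally hard. For concave rewards, any fixed relative slack in the requirements makes both testing and scheduling possible in randomized polynomial time.

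These results have several limits. The lower bounds use exponentially large periods and do not classify the problems under unary encoding. The approximation scheme guarantees long-term averages only, so it does not protect mandatory parts of individual jobs. Its dependence on $\epsilon$ is also far too large for practical use. We leave open whether that dependence can be made polynomial, and whether firm tasks admit an approximation scheme.
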